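# Text Counterfactuals Outside the Donor Hull: Sharp Donor and Document Requirements Under Limited Topic Overlap

Claude

*Autonomous unpublished manuscript*

**Abstract**

Synthetic controls for text represent the treated unit as a mixture of untreated donors. In the topic model that motivates them, this typically requires at least as many donors as topics. In this paper, I determine how far that requirement can be lowered when each document is compatible with at most $s$ topics and each topic has some unambiguous pre-treatment documents. For any known number $B>2s$ of topics and almost all topic shares, $2s$ donors identify the counterfactual without a hull condition, and $2s-1$ donors need not. I then find the cost in documents. Fix $s$ and the number of donors $J\ge 2s$, let there be $M\ge 2B$ possible documents, and draw the shares uniformly. Suppose that a known set of unambiguous pre-treatment documents carries a fixed fraction of each topic, which is automatic when $s=1$. As $B$ grows, consistent estimation in total variation, in the worst case over how topics are expressed, is possible if and only if the number of documents per cell is of larger order than $MB^{(4s-2)/(J-2s+1)}$. The risk bounds match up to constants across this transition. When $s=1$, the best donor mixture has limiting error at least $1/e$, even with signed weights and unlimited data.

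## 1 Introduction

Researchers who study text in panel data often have few untreated units and many subjects of discussion. Venugopal (2026) develops a synthetic control method for this setting. It models the treated unit's untreated distribution of documents as a mixture of donor distributions, and holds the donor pool fixed while the number of documents grows. The mixture is motivated by a factor model in which each unit has stable shares of $B$ latent topics, whose wording changes freely over time. As that paper emphasizes, more documents do not enlarge the donor hull, so a treated unit outside the hull can leave a permanent bias. With fewer donors than topics, almost every vector of treated shares lies outside.[1]

In this paper, I show that documents can substitute for donors when topics overlap to a limited degree, and I establish the rate at which they do so.

To see the idea, consider three cities and three topics, and suppose that each document belongs to one topic.

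| | Topic 1 | Topic 2 | Topic 3 |
|---|---|---|---|
| Liberal donor | 0.60 | 0.30 | 0.10 |
| Conservative donor | 0.10 | 0.30 | 0.60 |
| Moderate treated city | 0.05 | 0.90 | 0.05 |

Every mixture of the donors gives topic 2 a share of 0.30, missing the truth by 0.60. However, in every period a document is $6$, $1$, or $1/6$ times as likely in the liberal city as in the conservative one, according to its topic. This ratio survives any change of wording. Pre-treatment data reveal that the three kinds of document are $1/12$, $3$, and $1/2$ times as likely in the treated city as in the liberal donor. Reweighting that donor's post-treatment documents by these factors recovers the counterfactual exactly.[2]

My first result extends this example to ambiguous text. Suppose that each document is compatible with at most $s$ topics, and that each topic has an *anchor*: a pre-treatment document compatible with no other topic. The researcher knows $B>2s$, but knows neither the shares nor which documents are anchors. For almost all shares, $2s$ donors identify the counterfactual, and this number cannot be reduced.[3]

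My main result gives the number of documents required. Suppose that there are $M\ge2B$ possible documents, that shares are drawn uniformly, and that a known set of anchors carries a fixed fraction of each topic. For fixed $s$ and $J\ge2s$ donors, the critical number of documents per cell is

$$K^*=M\,B^{(4s-2)/(J-2s+1)}.$$

Order $M$ documents are needed to learn even one unrestricted distribution in total variation, so the second factor is the price of the missing donors. The upper bound is attained without knowing the shares or the number of topics. The lower bound applies to every procedure, including those built on language models, even if it is told the shares.[4] As an extension, I find how much misspecification of the factor model can be tolerated under the same conditions.

Section 2 sets out the model and treats identification. Section 3 gives an estimator and simultaneous confidence intervals. Section 4 establishes the minimax rate, Section 5 allows misspecification, and Section 6 concludes. Proofs are in the appendices.

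[1] The same count appears in Shi et al. (2022), whose identification theorem requires at least as many donors as latent types. Signed weights (Ben-Michael, Feller, and Rothstein, 2021) enlarge the hull only to an affine span. Other distributional methods rely on linear relations among quantile functions (Gunsilius, 2023), measures (Liu, 2026), or natural parameters (Rodriguez-Deniz and Blei, 2026).

[2] The idea that likelihood ratios across populations label latent classes is due to earlier work. Roberts et al. (2022) use it with at least as many populations as classes. Wang and Zhang (2022) and Shrestha and Fu (2024) study how several pairs of distributions restrict a common transformation. The ratio plays the role of the rank in changes-in-changes (Athey and Imbens, 2006).

[3] For a known dictionary, uniqueness of $s$-sparse representations when any $2s$ columns are independent is classical (Donoho and Elad, 2003). Anchors are standard in topic modeling (Arora, Ge, and Moitra, 2012). The closest factorization result is that of Nadisic et al. (2020), who combine anchors with sparsity. They obtain uniqueness when no dictionary column is a sparse combination of other data columns, and verify this for random coefficients. Lemma 1 below covers all coefficients simultaneously, for almost every dictionary of sufficient dimension.

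[4] For $s=1$, the exponent reflects nearest-neighbor spacing, as in the matching of noisy point clouds (Kunisky and Niles-Weed, 2022). Here topics may also split across many documents and blend within them, so there need not be a matching to recover.

## 2 Setting & Identification

In this section, we state the factor model, record what donor mixtures can achieve in it, and find the number of donors needed for identification.

### 2.1 Setting

There are units $i=1,\dots,N$ and periods $t=1,\dots,T$, with $T\ge2$. Only unit $N$ is treated, and only in period $T$, leaving $J=N-1\ge1$ donors. Documents belong to a countable set $\mathcal X$. Let $F_{it}$ be the untreated distribution of cell $(i,t)$. The counterfactual is $P_0=F_{NT}$, and the treated distribution $P_1$ is unrestricted.

For a summary function $g:\mathcal X\to[0,1]$, the treatment effect is $\tau_g=\mathbb E_{P_1}g-\mathbb E_{P_0}g$. Since $g$ may be discovered from the data, we measure counterfactual error by its largest value over all summaries:

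$$\mathrm{TV}(P,P_0)=\sup_g|\mathbb E_Pg-\mathbb E_{P_0}g|=\tfrac12\sum_x|P(x)-P_0(x)|.$$

The next two assumptions follow Venugopal (2026), with equal cell sizes and without the hull condition.

**Assumption DS** (Document sampling). *Each cell contains $K$ independent draws from its distribution, which is $P_1$ in cell $(N,T)$ and $F_{it}$ elsewhere. Cells are independent.*

**Assumption FM** (Factor model). *For all $i$ and $t$, $F_{it}=\sum_{b=1}^B\lambda_{ib}Q_{bt}$. The $Q_{bt}$ are distributions on $\mathcal X$. The loading matrix $\Lambda=(\lambda_{ib})$ has probability vectors as rows and has no zero column.*

We call column $v_b$ of $\Lambda$ the *profile* of topic $b$, and write $n_b=\|v_b\|_1$, so that $\sum_bn_b=N$. The probabilities of a document across units form the vector

$$f_t(x):=(F_{1t}(x),\dots,F_{Nt}(x))^\top=\sum_bQ_{bt}(x)\,v_b.\tag{1}$$

A superscript $D$ deletes the treated coordinate or row. The population data reveal $f_t$ for $t<T$, but only $f_T^D$ in the last period.

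Loadings are *uniform* if the rows of $\Lambda$ are independent and uniformly distributed on the simplex. "Almost every" refers to this law.

**Assumption LO** (Limited overlap). *For every $t$ and $x$, at most $s$ topics have $Q_{bt}(x)>0$.*

Assumption LO imposes no relation between the wording of a topic in different periods.

### 2.2 Limits of Donor Mixtures

**Proposition 1** (Limits of mixtures). *Suppose Assumption FM holds.*

*(a) If the treated row of $\Lambda$ is outside the span of the donor rows, $|\mathcal X|\ge2$, and overlap is unrestricted, then two choices of $(Q_{bT})_b$ give the same donor distributions and different counterfactuals.*

*(b) Suppose Assumption LO holds with $s=1$, loadings are uniform, and $J$ is fixed. As $B\to\infty$,*

$$\min_{w\in\mathbb R^J:\ \sum_iw_i=1}\mathrm{TV}\Big(\sum_iw_iF_{iT},\,P_0\Big)$$

*converges in probability to a constant that is at least $1/e$.*

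Part (a) shows that some further restriction is needed to go beyond signed weights. Part (b) shows that mixtures fail to exploit even perfectly separated topics. Whatever kernel or embedding selects the weights, an ineffective treatment will appear, in the limit, to shift some binary aspect by at least 36 percentage points.

### 2.3 Identification

**Assumption AD** (Anchor documents). *For every topic $b$, there are a period $t<T$ and a document $x$ such that $b$ is the only topic with $Q_{bt}(x)>0$.*

**Theorem 1** (Number of donors). *Let $B\ge2s+1$ and $|\mathcal X|\ge B+2$. The following hold for almost every $\Lambda$.*

*(a) Suppose $J\ge2s$, and let $(\Lambda,Q)$ satisfy Assumptions FM, LO, and AD. Every model with at most $B$ topics that satisfies these assumptions and has the same observed distributions has the same $P_0$.*

*(b) Suppose $J\le2s-1$. There are two models with loadings $\Lambda$ that satisfy these assumptions and have the same observed distributions, but different $P_0$.*

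Part (a) has two steps. Anchors force the profiles of any two observationally equivalent models to be sparse combinations of each other, and a dimension count shows that they then coincide up to scale. Each $f_T^D(x)$ has a unique sparse representation in those profiles, which supplies the missing coordinate in Equation 1. Part (b) uses the van Kampen–Flores theorem to find two blends of topics that the donors cannot tell apart.

## 3 Estimation & Inference

We now make identification quantitative. For this we assume that the researcher can flag some pre-treatment documents as unambiguous, without saying which topic they express.

**Assumption MA** (Marked anchors). *There are a known set $\mathcal A\subseteq\mathcal X$ and a known $\alpha\in(0,1]$ such that each $x\in\mathcal A$ has $Q_{b1}(x)>0$ for at most one $b$, and $Q_{b1}(\mathcal A)\ge\alpha$ for every $b$.*

When $s=1$, Assumption LO implies Assumption MA with $\mathcal A=\mathcal X$ and $\alpha=1$. Let $\mathcal M$ be the class of arrays $F=(F_{it})$ satisfying Assumptions FM, LO, and MA with any finite number of topics. From here on,

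$$r=2s-1,\qquad q=J-r.$$

The letters $c$ and $C$ denote positive constants that depend only on $J$, $s$, and $\alpha$, and may change between uses.

### 3.1 Stability of the Counterfactual

For nonnegative vectors, let $d(a,a')=\|\sqrt a-\sqrt{a'}\|_2$ be the Hellinger distance, with square roots taken coordinatewise. We compare arrays through their observed untreated cells in the first and last periods:

$$H^2(F,F')=\sum_{i\le N}d^2(F_{i1},F'_{i1})+\sum_{i\le J}d^2(F_{iT},F'_{iT}).$$

A topic is hard to recognize if a few other topics can imitate its donor profile. Define its separation from $k$ other topics, and the total mass of poorly separated topics, by

$$\rho_{b,k}=\frac1{n_b}\min_{S\not\ni b,\ |S|\le k}\mathrm{dist}_{\ell_1}\big(v_b^D,\ \mathrm{span}\{v_j^D:j\in S\}\big),\qquad \Gamma_k(\delta)=\sum_bn_b\,\mathbf 1\{\rho_{b,k}<\delta\}.$$

**Proposition 2** (Stability). *Let $F,F'\in\mathcal M$ satisfy $H(F,F')\le\varepsilon$, and compute $\Gamma_k$ from the loadings of $F$. For all $\delta,\delta'\in(0,1]$,*

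$$\mathrm{TV}(P_0,P_0')\le C\left\{\Gamma_r(\delta)+\frac{\varepsilon^2}{\delta^2}+\Gamma_{r-1}(\delta')+\frac{\varepsilon}{\delta'}\right\}.\tag{2}$$

The first two terms account for documents that the two models attribute to entirely different topics. The last two account for the remaining documents. No separation is required of $F'$.

### 3.2 Consistency & Simultaneous Inference

Let $\widehat F$ collect the empirical distributions. Choose $\widetilde F\in\mathcal M$ with

$$H(\widetilde F,\widehat F)\le\inf_{F'\in\mathcal M}H(F',\widehat F)+K^{-1/2},\qquad\text{and set}\quad\widehat P_0=\widetilde F_{NT}.$$

This is a minimum Hellinger distance estimator in the sense of Beran (1977). If $|\mathcal X|=M$ is finite and $\beta\in(0,1)$, let $I_g$ be the smallest closed interval containing $\mathbb E_{P_1'}g-\mathbb E_{F'_{NT}}g$ for every $F'\in\mathcal M$ and every $P_1'$ with

$$H^2(F',\widehat F)+d^2(P_1',\widehat P_1)\le\frac{2NM}{\beta K}.$$

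Write $\rho=\min_b\rho_{b,r}$. It is positive exactly when every set of at most $2s$ donor profiles is linearly independent. This holds for almost every $\Lambda$ when $J\ge2s$.

**Theorem 2** (Consistency and inference). *Suppose Assumptions DS, FM, LO, and MA hold, and $\rho>0$.*

*(a) With the distributions fixed, $\mathrm{TV}(\widehat P_0,P_0)\to0$ in probability as $K\to\infty$.*

*(b) If $|\mathcal X|=M<\infty$, then $\mathbb E\,\mathrm{TV}(\widehat P_0,P_0)\le C\rho^{-1}\sqrt{M/K}$. With probability at least $1-\beta$, simultaneously for all $g$, the interval $I_g$ contains $\tau_g$ and has length at most $C\rho^{-1}\sqrt{M/(\beta K)}$.*

Simultaneous coverage permits $g$ to be discovered from the same data. The error bounds also hold if the mass that $\widehat P_0$ places elsewhere is moved to documents observed among the donors in period $T$. The counterfactual can therefore still be sampled as a corpus of real documents.

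## 4 The Tradeoff Between Documents & Donors

Theorem 2 depends on the worst-separated topic. We now find what is necessary and sufficient when there are many topics.

Let $|\mathcal X|=M<\infty$. One may take $\mathcal X$ to be the categories of a fixed partition of an embedding space, provided the assumptions hold for those categories. Define

$$R=\inf_{\widehat P}\ \mathbb E_\Lambda\ \sup_{Q,P_1}\ \mathbb E\,\mathrm{TV}(\widehat P,P_0).$$

The infimum is over all estimators based on the sample in Assumption DS. The loadings are uniform, and the supremum is over models in $\mathcal M$ with those loadings. Thus $R$ describes typical topic shares and the least favorable wording.

**Theorem 3** (Minimax rate). *Fix $J$, $s$, and $\alpha$. Let $B\ge2s+1$, $M\ge2B$, and $|\mathcal A|\ge B$.*

*(a) Suppose $J\ge2s$, and let $K^*=MB^{2r/q}$. For every $K\le B^{2/q}K^*$,*

$$c\,\min\Big\{1,\frac{K^*}{K}\Big\}^{q/(q+2)}\le R\le C\,\min\Big\{1,\frac{K^*}{K}\Big\}^{q/(q+2)}.$$

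*Along any sequence of $(B,M,K)$ with $B\to\infty$, $R\to0$ if and only if $K/K^*\to\infty$.*

*(b) Suppose $J\le2s-1$. Then $R\ge c$ for every $K$.*

*The upper bounds are attained by $\widehat P_0$. The lower bounds hold for every $T$, even if the estimator is told $\Lambda$.*

Table 1: The ratio $K^*/M$.

| | $J=2$ | $J=4$ | $J=6$ | $J=13$ |
|---|---|---|---|---|
| $s=1$ | $B^2$ | $B^{2/3}$ | $B^{2/5}$ | $B^{1/6}$ |
| $s=2$ | impossible | $B^6$ | $B^2$ | $B^{3/5}$ |
| $s=3$ | impossible | impossible | $B^{10}$ | $B^{5/4}$ |

The exponent has a geometric explanation. Confusing two blends involves a given topic and $r$ others, which can be chosen in about $B^r$ ways. Their donor profiles span a subspace of codimension $q$. A fraction $u\approx B^r\delta^q$ of topics can therefore be imitated to accuracy $\delta$.

The least favorable wording spreads these topics over order $M$ documents, each of probability about $u/M$. A relative difference $\delta$ in such a probability is undetectable when $Ku\delta^2/M$ is small. Solving the two relations for $u$ gives the rate.

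## 5 Estimation Under Misspecification

Shares may drift, and overlap may be only approximately limited. Say that $F$ is *$\eta$-close* to $F^\circ\in\mathcal M$ if $\sum_{i,t}d^2(F_{it},F^\circ_{it})\le\eta^2$, where the sum includes the counterfactual cell. Define $R_\eta$ as we defined $R$, but take the supremum over all $F$ that are $\eta$-close to a model with loadings $\Lambda$.

**Proposition 3** (Tolerance for misspecification). *Suppose $J\ge2s$, $B\ge2s+1$, $M\ge2B$, and $|\mathcal A|\ge B$. Let $\varepsilon=\max\{\sqrt{M/K},\eta\}$ and $\kappa=B^r\varepsilon^q$. If $\kappa\ge1/B$, then*

$$c\min\{1,\kappa\}^{2/(q+2)}\le R_\eta\le C\min\{1,\kappa\}^{2/(q+2)}.$$

*As $B\to\infty$ with $J,s,\alpha$ fixed, $R_\eta\to0$ if and only if $K/K^*\to\infty$ and $\eta B^{r/q}\to0$. The estimator $\widehat P_0$ attains the upper bounds without knowing $\eta$.*

Additional donors thus reduce the required number of documents and increase the tolerable misspecification.

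## 6 Conclusion

The donor hull limits synthetic control weights, but it need not limit what can be learned from text. With limited overlap and anchors, the generic donor requirement depends on the ambiguity of a single document and does not grow with the number of topics. With uniform shares and marked anchors, I have also determined the cost in documents and the tolerance for misspecification.

These results complement those of Venugopal (2026), whose mixture assumption permits arbitrary overlap and whose rates do not depend on $M$. I have not determined the rate with unmarked anchors when $s\ge2$, or the exact rate when $K>B^{2/q}K^*$. The estimator solves a nonconvex problem, and I make no claim that it can be computed efficiently.

## References

Arora, S., R. Ge, and A. Moitra (2012). Learning Topic Models: Going Beyond SVD. *FOCS*.

Athey, S. and G. Imbens (2006). Identification and Inference in Nonlinear Difference-in-Differences Models. *Econometrica*, 74(2):431–497.

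Ben-Michael, E., A. Feller, and J. Rothstein (2021). The Augmented Synthetic Control Method. *Journal of the American Statistical Association*, 116(536):1789–1803.

Beran, R. (1977). Minimum Hellinger Distance Estimates for Parametric Models. *Annals of Statistics*, 5(3):445–463.

Donoho, D. and M. Elad (2003). Optimally Sparse Representation in General (Nonorthogonal) Dictionaries via $\ell_1$ Minimization. *PNAS*, 100(5):2197–2202.

Gunsilius, F. (2023). Distributional Synthetic Controls. *Econometrica*, 91(3):1105–1117.

Kunisky, D. and J. Niles-Weed (2022). Strong Recovery of Geometric Planted Matchings. *SODA*.

Liu, X. (2026). Recovering Counterfactual Distributions via Wasserstein GANs. arXiv:2601.17296.

Matoušek, J. (2003). *Using the Borsuk–Ulam Theorem*. Springer.

Nadisic, N., A. Vandaele, J. Cohen, and N. Gillis (2020). Sparse Separable Nonnegative Matrix Factorization. arXiv:2006.07553.

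Roberts, M., P. Mani, S. Garg, and Z. Lipton (2022). Unsupervised Learning under Latent Label Shift. arXiv:2207.13179.

Rodriguez-Deniz, H. and D. Blei (2026). Exponential Family Synthetic Controls. arXiv:2609.23970.

Shi, C., D. Sridhar, V. Misra, and D. Blei (2022). On the Assumptions of Synthetic Control Methods. *AISTATS*.

Shrestha, S. and X. Fu (2024). Towards Identifiable Unsupervised Domain Translation: A Diversified Distribution Matching Approach. *ICLR*.

Venugopal, A. (2026). Distributional Synthetic Control for Text Outcomes with an Application to Local Government Speech. Working paper, Stanford University.

Wang, R. and Z. Zhang (2022). Simultaneous Optimal Transport. Preprint.

## A Proofs for Section 2

### A.1 Useful Lemmas

Let $G$ be an $N\times B$ matrix of independent standard exponentials, with columns $G_b$ and row sums $\sigma_i$. Then $\lambda_{ib}=G_{ib}/\sigma_i$ gives uniform loadings. In particular, for almost every $\Lambda$, all square submatrices are nonsingular.

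**Lemma 1** (Rigidity of profiles). *Suppose $J\ge2s-1$. For almost every $\Lambda$, the set $V=\{\bar v_b=v_b/n_b:b\le B\}$ has the following property. If $V'$ is a set of at most $B$ points, and every point of each set is a convex combination of at most $s$ points of the other, then $V'=V$.*

*Proof.* The property is a statement about rays and the cones they generate, so it is unchanged by positive rescaling of rows. We may therefore replace $\Lambda$ by $G$. The $\bar v_b$ are then independent and uniform on a $J$-dimensional simplex, and almost surely distinct.

Suppose that $V'\ne V$ satisfies the hypothesis. Let $I=\{b:\bar v_b\notin V'\}$ and $n=|I|$. Since $|V'|\le B$, we have $n\ge1$ and $|V'\setminus V|\le n$.

Represent each $\bar v_b$, $b\in I$, by at most $s$ points of $V'$. Represent each point of $V'\setminus V$ by at most $s$ points of $V$, and each point of $V'\cap V$ by itself. Substitution gives

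$$\bar v_b=\sum_{j=1}^BW_{bj}\bar v_j\qquad(b\in I),\tag{3}$$

where the rows of $W$ are probability vectors. Once the indices in these representations are fixed, $W$ is a polynomial function of at most $2n(s-1)$ real parameters.

We claim that $\mathrm{Id}-W_{II}$ is invertible. Otherwise, take $z\ne0$ with $W_{II}z=z$, and let $I_0$ be the set of indices maximizing $|z_b|$. Every row of $W$ indexed by $I_0$ is supported on $I_0$. Choose $b\in I_0$ maximizing $\|\bar v_b\|_2$. Strict convexity of the squared norm and Equation 3 give $W_{bb}=1$. Every point of $V'$ with positive weight in the representation of $\bar v_b$ then equals $\bar v_b$, contradicting $b\in I$.

Stacking the points as rows, we obtain $\bar v_I=(\mathrm{Id}-W_{II})^{-1}W_{II^c}\bar v_{I^c}$. Given $\bar v_{I^c}$, this places $\bar v_I$ in the image of a smooth map of at most $2n(s-1)<nJ$ parameters. That image is null in the $nJ$-dimensional space of $\bar v_I$. There are finitely many choices of indices, so Fubini's theorem completes the proof. □

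### A.2 Proof of Proposition 1

(a) Choose $z$ with $\Lambda^Dz=0$, $(\Lambda z)_N\ne0$, and $\|z\|_\infty\le1/2$. Let $Q_{bT}$ put masses $1/2+z_b$ and $1/2-z_b$ on two fixed documents. Replacing $z$ by $-z$ changes $P_0$ and no donor distribution.

(b) The topics have disjoint supports, so the distance equals

$$\psi_B(w)=\tfrac12\sum_b\Big|\lambda_{Nb}-\sum_iw_i\lambda_{ib}\Big|.$$

Construct the loadings for all $B$ from one infinite exponential array. By the strong law, $\psi_B(w)\to\psi(w)=\frac12\mathbb E|G_{N1}-\sum_iw_iG_{i1}|$ almost surely at every rational $w$. The functions are convex, so convergence is locally uniform. Since $\psi(w)$ is a norm of $(-w,1)$, it is coercive, and the constrained minima converge. If $\sum_iw_i=1$, Jensen's inequality conditional on $G_{N1}$ gives $\psi(w)\ge\frac12\mathbb E|G_{N1}-1|=1/e$. □

### A.3 Proof of Theorem 1

(a) Let $V'$ be the set of normalized profiles of the competing model. If $x$ is an anchor for topic $b$ in period $t$, the observed vector $f_t(x)$ is a positive multiple of $v_b$. Equation 1 for the competing model shows that $\bar v_b$ is a convex combination of at most $s$ points of $V'$. The same argument applies with the models exchanged, so Lemma 1 gives $V'=V$.

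For each document $y$, we can now write $f_T(y)=\Lambda\theta$ and $f'_T(y)=\Lambda\theta'$, where $\theta$ and $\theta'$ each have at most $s$ nonzero entries. The donor coordinates agree, and any $2s$ columns of $\Lambda^D$ are independent. Hence $\theta=\theta'$ and $P_0(y)=P_0'(y)$.

(b) We use the affine case of the van Kampen–Flores theorem (Matoušek, 2003, Chapter 5). It states that any $2s+1$ points in $\mathbb R^{2s-2}$ contain two disjoint subsets, each of size at most $s$, whose convex hulls meet. The case $s=1$ is trivial.

The points $v_b^D/\|v_b^D\|_1$ lie in an affine space of dimension $J-1\le2s-2$. There is therefore a nonzero $z\in\ker\Lambda^D$ with at most $s$ positive and at most $s$ negative entries. Choose one with the smallest support.

This support has size at most $N$. Otherwise, there is a kernel vector $z'$, supported within it, that is not proportional to $z$. Adding the multiple of $z'$ of smallest magnitude that cancels an entry would shrink the support without reversing any sign. Since sets of at most $N$ columns of $\Lambda$ are independent, we conclude that $(\Lambda z)_N\ne0$.

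Scale $z$ so that $\|z\|_\infty\le1$, and take distinct documents $x_1,\dots,x_B,y,y'$. Before period $T$, let topic $b$ be a point mass at $x_b$. In period $T$, give it mass $z_b^+$ at $y$, mass $z_b^-$ at $y'$, and the remainder at $x_b$. All assumptions hold. Exchanging $y$ and $y'$ changes $P_0$ and no observed distribution. □

## B Proofs for Section 3

### B.1 Useful Lemmas

**Lemma 2** (Hellinger bounds). *For nonnegative summable vectors and scalars $w_j\ge0$,*

$$d^2\Big(\sum_jw_ja_j,\sum_jw_ja_j'\Big)\le\sum_jw_jd^2(a_j,a_j'),\tag{4}$$

$$\|a-a'\|_1\le d(a,a')\Big(2\sqrt{\|a\|_1}+d(a,a')\Big).\tag{5}$$

*If $\widehat P$ is the empirical distribution of $K$ independent draws from $P$, then $\mathbb E\,d^2(\widehat P,P)\le\sum_x\min\{2P(x),1/K\}$.*

*Proof.* For Equation 4, expand the squares and apply Cauchy–Schwarz in each coordinate. For Equation 5, use $|a-a'|\le|\sqrt a-\sqrt{a'}|\,(2\sqrt a+|\sqrt a-\sqrt{a'}|)$ coordinatewise, followed by Cauchy–Schwarz. Finally, for $p>0$, the quantity $(\sqrt{\hat p}-\sqrt p)^2$ is bounded by both $\hat p+p$ and $(\hat p-p)^2/p$. □

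We also use the standard inequality $\mathrm{TV}\le d$ for probability distributions.

### B.2 Proof of Proposition 2

Put $\varepsilon_1=2\varepsilon/\sqrt\alpha$. We may assume $\varepsilon_1\le1$, since the bound is otherwise trivial.

*Step 1: Replace the competing profiles by true ones.* For each topic $j$ of $F'$, choose $b(j)$ and $a_j\ge0$ to minimize $d_j=d(v_j',a_jv_{b(j)})$. Suppose $x\in\mathcal A$ and $Q'_{j1}(x)>0$. Then $f_1'(x)=Q'_{j1}(x)v_j'$, while $f_1(x)$ is a nonnegative multiple of a true profile. Hence

$$d^2(f_1(x),f_1'(x))\ge Q'_{j1}(x)\,d_j^2.$$

Summing over these disjoint sets of documents gives $\sum_jd_j^2\le\varepsilon^2/\alpha$. Now define

$$\theta_b(y)=Q_{bT}(y),\qquad\theta'_b(y)=\sum_{j:\,b(j)=b}a_jQ'_{jT}(y).$$

Both vectors are nonnegative and have at most $s$ nonzero entries. By Equation 4,

$$\sum_yd^2\big(f_T'(y),\Lambda\theta'(y)\big)\le\sum_jd_j^2\le\varepsilon^2/\alpha.\tag{6}$$

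Let $e_y=d(\Lambda^D\theta(y),\Lambda^D\theta'(y))$. Equation 6 and the triangle inequality give $\sum_ye_y^2\le\varepsilon_1^2$.

Equations 5 and 6, applied to the treated coordinate, give $\sum_y|P_0'(y)-(\Lambda\theta'(y))_N|\le3\varepsilon_1$. Since $\mathrm{TV}(P_0,P_0')=\sum_y(P_0(y)-P_0'(y))^+$ and $\lambda_{Nb}\le n_b$,

$$\mathrm{TV}(P_0,P_0')\le3\varepsilon_1+\sum_yL_y,\qquad L_y=\sum_bn_b\big(\theta_b(y)-\theta'_b(y)\big)^+.\tag{7}$$

*Step 2: Bound each coefficient.* Let $p_y=\sum_bn_b\theta_b(y)$, so that $L_y\le p_y$ and $\sum_yp_y=N$. Let $\Delta_y=\|\Lambda^D(\theta(y)-\theta'(y))\|_1$. Equation 5 and Cauchy–Schwarz give

$$\Delta_y\le e_y(2\sqrt{p_y}+e_y),\qquad\sum_y\Delta_y\le3\sqrt N\,\varepsilon_1.$$

If the supports of $\theta(y)$ and $\theta'(y)$ together contain at most $k+1$ topics, the definition of separation yields

$$\rho_{b,k}\,n_b\,|\theta_b(y)-\theta'_b(y)|\le\Delta_y\quad\text{for every }b.\tag{8}$$

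*Step 3: Documents whose two supports meet.* Equation 8 applies with $k=r-1$. Because $\sum_y\theta_b(y)=1$, topics with $\rho_{b,r-1}<\delta'$ contribute at most $\Gamma_{r-1}(\delta')$ to the sum of $L_y$. The other topics contribute at most $s\Delta_y/\delta'$ for each $y$. The total is at most

$$\Gamma_{r-1}(\delta')+3s\sqrt N\,\varepsilon_1/\delta'.$$

*Step 4: Documents whose two supports are disjoint.* If $p_y>0$, choose $b$ to maximize $n_b\theta_b(y)$. Then $n_b\theta_b(y)\ge p_y/s$ and $\theta'_b(y)=0$. Over the documents whose chosen topic has $\rho_{b,r}<\delta$, the sum of $p_y$ is at most $s\Gamma_r(\delta)$.

For each remaining document, Equation 8 with $k=r$ gives $\delta p_y/s\le e_y(2\sqrt{p_y}+e_y)$. If $e_y\le\sqrt{p_y}$, this implies $p_y\le9s^2e_y^2/\delta^2$. If $e_y>\sqrt{p_y}$, the same inequality is immediate. The sum of $L_y$ in this step is therefore at most

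$$s\Gamma_r(\delta)+9s^2\varepsilon_1^2/\delta^2.$$

Substituting Steps 3 and 4 into Equation 7 proves the result. □

### B.3 Proof of Theorem 2

The triangle inequality and the definition of $\widetilde F$ give

$$H(\widetilde F,F)\le\widehat\varepsilon:=2H(\widehat F,F)+K^{-1/2}.\tag{9}$$

Take $\delta=\delta'=\rho$ in Proposition 2. Both $\Gamma$ terms vanish. Since total variation is at most one, we obtain $\mathrm{TV}(P_0,P_0')\le C\,H(F,F')/\rho$ for every $F'\in\mathcal M$.

Lemma 2 and dominated convergence give $\mathbb E\,\widehat\varepsilon^{\,2}\to0$, proving (a). For finite $M$, Lemma 2 gives $\mathbb E\,\widehat\varepsilon^{\,2}\le CM/K$, proving the risk bound in (b).

The constraint defining $I_g$ involves $2N$ cells. By Lemma 2 and Markov's inequality, the true pair $(F,P_1)$ satisfies it with probability at least $1-\beta$. On that event, every admissible pair has $H(F',F)$ and $d(P_1',P_1)$ at most $2\sqrt{2NM/(\beta K)}$. The preceding stability bound gives the stated length.

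Finally, we verify the remark following the theorem. Let $O$ be the set of documents observed among donors in period $T$. For $y\notin O$, we have $d^2(f_T^D(y),0)=\sum_b\rho_{b,0}n_bQ_{bT}(y)$, and these terms sum to at most $\widehat\varepsilon^{\,2}$. Hence

$$P_0(O^c)\le\Gamma_0(\delta)+\widehat\varepsilon^{\,2}/\delta\le\Gamma_r(\delta)+\widehat\varepsilon^{\,2}/\delta^2.$$

Moving the mass of $\widehat P_0$ from $O^c$ into $O$ changes it by $\widehat P_0(O^c)\le\mathrm{TV}(\widehat P_0,P_0)+P_0(O^c)$. Equation 2 with $\varepsilon=\widehat\varepsilon$ is therefore preserved up to a constant. □

## C Proofs for Section 4

### C.1 Useful Lemmas

We use one volume estimate twice. Within a Euclidean ball of radius $a$ centered at the origin of $\mathbb R^J$, the points within distance $\delta$ of a subspace of dimension at most $k\le J$ have volume at most

$$(2a)^k(2\delta)^{J-k}.\tag{10}$$

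To see this, enlarge the subspace to dimension $k$ and use orthonormal coordinates adapted to it.

**Lemma 3** (Mass of poorly separated topics). *Suppose loadings are uniform, $B\ge2s+1$, and $0\le k\le r\le J$. Then $\mathbb E\,\Gamma_k(\delta)\le CB^k\delta^{J-k}$.*

*Proof.* Let $E$ be the span of $v_2^D,\dots,v_{k+1}^D$. Symmetry and a union bound give

$$\mathbb E\,\Gamma_k(\delta)\le B^{k+1}\,\mathbb E\big[n_1\mathbf 1\{\mathrm{dist}_{\ell_1}(v_1^D,E)<\delta n_1\}\big].$$

Put $j=k+1\le B-1$. At a point with coordinate sum $z\le1$, the first $j$ entries of a row have density

$$(B-1)\cdots(B-j)(1-z)^{B-1-j}\le e^{j+1}B^je^{-Bz}.$$

At the cost of a factor $e^{N(j+1)}$, we may thus replace the first $j$ profiles by $G_1/B,\dots,G_j/B$.

The direction $U=G_1/\|G_1\|_1$ is independent of $\|G_1\|_1$ and of $E$, and $\mathbb E\|G_1\|_1=N$. The vector $U^D$ has density $J!$ on a subset of the Euclidean unit ball. Euclidean distance is at most $\ell_1$ distance, so Equation 10 bounds the expectation on the right by $C\delta^{J-k}/B$. □

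For the lower bound, call a set $S$ of $2s$ topics *$\delta$-confusable* if $G_{ib}\in[1/2,2]$ for all $i\le J$ and $b\in S$, and there is a vector $z$ supported on $S$ such that:

1. $z$ has $s$ positive and $s$ negative entries, each of magnitude in $[1/2,2]$;
2. $\|G^Dz\|_2\le\delta$;
3. $(Gz)_N\ge1$.

**Lemma 4** (Many disjoint confusable sets). *Suppose $J\ge r$ and $B\ge2s+1$. There are $c_0,c_1\in(0,1]$, depending only on $J$ and $s$, with the following property. If $q\ge1$, let $u\in[1/B,1]$ and $\delta=(c_0u/B^r)^{1/q}$. If $q=0$, let $u=1$ and $\delta=0$. With probability at least $c$, there are at least $c_1Bu$ disjoint $\delta$-confusable sets.*

*Proof.* Let $p$ be the probability that $\{1,\dots,2s\}$ is confusable. We first show that $p\ge c\delta^q$ whenever $\delta\le1/4$, with the convention $\delta^0=1$.

Put $\xi=1/(12r)$, and choose $r$ linearly independent vectors in $(1-\xi,1+\xi)^J$. By considering a small neighborhood of them, we see that with probability at least $c$, the vectors $G_1^D,\dots,G_r^D$ lie in this box and have Gram determinant at least $c$. Given such vectors, consider the points

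$$\sum_{b\le s}a_bG_b^D-\sum_{s<b\le r}a_bG_b^D+e,$$

where $|a_b-1|\le\xi$, the vector $e$ is orthogonal to $G_1^D,\dots,G_r^D$, and $\|e\|_2\le\delta$. These points fill a set of volume at least $c\delta^q$. Each of their coordinates is within $3r\xi+1/4=1/2$ of one, so the density of $G_{2s}^D$ on this set is at least $e^{-2J}$.

If $G_{2s}^D$ falls in the set, then $z=(a_1,\dots,a_s,-a_{s+1},\dots,-a_r,-1)$ satisfies conditions 1 and 2. Condition 3 holds on the independent event that $G_{N1}\ge4s+2$ and $G_{Nb}\le1$ for $s<b\le2s$. This proves $p\ge c\delta^q$.

If $q=0$, take $\lfloor B/(2s)\rfloor$ fixed disjoint blocks of $2s$ topics. The fraction that are confusable has mean $p\ge c$. It is therefore at least $p/2$ with probability at least $p/2$, which suffices.

Now let $q\ge1$. In a confusable set, each donor column lies in $[1/2,2]^J$ and within distance $2\delta$ of the span of the other $r$. For distinct sets $S$ and $S'$, condition on all columns except one in $S'\setminus S$. Equation 10 gives

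$$\Pr(S\text{ and }S'\text{ are confusable})\le C_1\delta^qp.\tag{11}$$

Choose $c_0\le\min\{4^{-q},1/(4sC_1)\}$. Let $Z$ count confusable sets, and let $Z_0$ count those that meet no other confusable set. Then

$$\mu:=\mathbb EZ=\binom B{2s}p\ge cB^{2s}\delta^q\ge cBu\ge c.$$

Each set meets at most $2sB^r$ others. Equation 11 therefore gives

$$\mathbb E(Z-Z_0)\le2sC_1c_0u\,\mu\le\mu/2,\qquad\mathbb EZ_0^2\le\mathbb EZ^2\le\mu+C\mu^2.$$

By the Paley–Zygmund inequality, $\Pr(Z_0\ge\mu/4)\ge\mu^2/\{16(\mu+C\mu^2)\}\ge c$. The sets counted by $Z_0$ are disjoint. □

**Lemma 5** (A family of hard models). *Take $u$ and $\delta$ as in Lemma 4, and suppose $M\ge2B$ and $|\mathcal A|\ge B$. With probability at least $c$ over $\Lambda$, there are $m\ge M/8$ disjoint pairs of documents with the following property. For each $\gamma\in(0,1/2]$, there are models $F^\omega\in\mathcal M$, $\omega\in\{0,1\}^m$, with loadings $\Lambda$, such that:*

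*(i) changing $\omega_j$ exchanges the two documents of pair $j$ in period $T$ and changes nothing else;*

*(ii) for each donor, the $\chi^2$ divergence caused by this exchange is at most $C\gamma u\delta^2/m$;*

*(iii) the counterfactual probabilities of the two documents in each pair differ by at least $c\gamma u/m$.*

*Proof.* We have $\mathbb E\sigma_i=B$ and $\mathbb E\sigma_i^{-1}=1/(B-1)$. Markov's inequality gives $\Pr(\sigma_i\notin[B/A,AB])\le3/A$. For a large enough constant $A$, the conclusion of Lemma 4 and all these row-sum bounds hold together with probability at least $c$. We work on that event.

Select $n=\lceil c_1Bu\rceil$ disjoint confusable sets. Then $n\le B/2$ and $c_1Bu\le n\le2Bu$. Reserve distinct documents $x_1,\dots,x_B\in\mathcal A$. From the remaining documents, assign $k=\lfloor(M-B)/(2n)\rfloor\ge1$ pairs to each set, with all pairs disjoint. The number of pairs is $m=nk\ge(M-B)/4\ge M/8$.

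Before period $T$, let topic $b$ be a point mass at $x_b$. In period $T$, consider a pair assigned to a set with vector $z$. Each topic $b$ in that set puts mass $\gamma z_b^+/k$ on one document and $\gamma z_b^-/k$ on the other. The corresponding bit of $\omega$ determines the order. Topic $b$ uses total mass $\gamma|z_b|\le1$ in this way. Every topic puts its remaining mass on its own document $x_b$. Assumptions LO and MA hold, as does (i).

For unit $i$, the probabilities on the pair are

$$a_i=\frac{\gamma(Gz^+)_i}{k\sigma_i},\qquad a_i'=\frac{\gamma(Gz^-)_i}{k\sigma_i}.$$

For a donor, both are at least $\gamma/(4k\sigma_i)$, and they differ by at most $\gamma\delta/(k\sigma_i)$. The $\chi^2$ divergence is

$$(a_i-a_i')^2\Big(\frac1{a_i}+\frac1{a_i'}\Big)\le\frac{8\gamma\delta^2}{k\sigma_i}\le\frac{16A\gamma u\delta^2}{m}.$$

For the treated unit, $a_N-a_N'\ge\gamma/(kAB)\ge c_1\gamma u/(Am)$. □

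### C.2 Proof of Theorem 3

For part (a), put $\varepsilon=\sqrt{M/K}$ and $\kappa=B^r\varepsilon^q=(K^*/K)^{q/2}$. The stated range of $K$ is $\kappa\ge1/B$, and the claimed rate is $u=\min\{1,\kappa\}^{2/(q+2)}$.

*Upper bound.* The bound is trivial if $\kappa>1$, so suppose $\kappa\le1$. Lemma 2 gives $\mathbb E\,\widehat\varepsilon^{\,2}\le C\varepsilon^2$ uniformly over models. Equation 9, Proposition 2, and Lemma 3 yield

$$R\le C\left\{B^r\delta^q+\frac{\varepsilon^2}{\delta^2}+B^{r-1}(\delta')^{q+1}+\frac\varepsilon{\delta'}\right\}.$$

Choose $\delta=(\varepsilon^2/B^r)^{1/(q+2)}$ and $\delta'=(\varepsilon/B^{r-1})^{1/(q+2)}$. Both are at most one, because $\varepsilon\le1$. We obtain

$$R\le C\big\{\kappa^{2/(q+2)}+(\kappa/B)^{1/(q+2)}\big\}.\tag{12}$$

This is at most $Cu$ when $\kappa\ge1/B$, and it tends to zero whenever $\kappa\to0$.

*Lower bound.* We use Assouad's argument. If $\kappa\ge1/B$, then $u\in[1/B,1]$. Take $\delta$ as in Lemma 4, so that

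$$u\delta^2\le u^{(q+2)/q}B^{-2r/q}\le\kappa^{2/q}B^{-2r/q}=\varepsilon^2.\tag{13}$$

Fix $\Lambda$ for which Lemma 5 holds, and use the same $P_1$ in all its models. Suppose $\omega$ and $\omega'$ differ only at $j$. Kullback–Leibler divergence is additive over independent observations and bounded by $\chi^2$ divergence. The divergence between the two laws of the entire sample is therefore at most

$$JK\cdot C\gamma u\delta^2/m\le C\gamma u\delta^2/\varepsilon^2\le C\gamma.$$

Choose the constant $\gamma$ to make this at most $1/2$. By Pinsker's inequality, the two sampling laws are within $1/2$ in total variation.

For any estimator $\widehat P$, let $\ell_j(\omega)$ be its $\ell_1$ error on pair $j$ under model $\omega$. Let $h_j\ge c\gamma u/m$ be the gap in Lemma 5(iii). The triangle inequality gives $\ell_j(\omega)+\ell_j(\omega')\ge2h_j$ for every sample. Hence

$$\mathbb E_\omega\ell_j(\omega)+\mathbb E_{\omega'}\ell_j(\omega')\ge h_j.$$

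Averaging over $\omega$ and summing over $j$ gives

$$\max_\omega\mathbb E_\omega\mathrm{TV}(\widehat P,P_0^\omega)\ge\tfrac14\sum_jh_j\ge cu.$$

This holds even if $\widehat P$ depends on $\Lambda$. Such loadings have probability at least $c$, so $R\ge cu$.

If $B\to\infty$ and $K/K^*\not\to\infty$, then $\kappa$ is bounded away from zero along a subsequence. Eventually $\kappa\ge1/B$ along it, and the lower bound prevents $R\to0$. Together with Equation 12, this proves (a).

For (b), first let $J=r$. Lemma 5 applies with $u=1$ and $\delta=0$, so all its models have the same sampling law. The preceding argument gives $R\ge c$ for every $K$. If $J<r$, append $r-J$ donors with independent uniform loadings, construct the same family, and discard the added donors. □

## D Proofs for Section 5

### D.1 Proof of Proposition 3

*Upper bound.* Let $F$ be $\eta$-close to $F^\circ\in\mathcal M$. Then

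$$H(\widetilde F,F^\circ)\le2H(\widehat F,F)+2\eta+K^{-1/2},\qquad\mathrm{TV}(P_0,P_0^\circ)\le\eta.$$

The first bound has second moment at most $C\varepsilon^2$. Apply Proposition 2 to $F^\circ$ and $\widetilde F$. The additional error $\eta$ is at most $\varepsilon/\delta'$, so the derivation of Equation 12 applies to $R_\eta$ with the present $\varepsilon$ and $\kappa$.

*Lower bound.* If $\eta\le\sqrt{M/K}$, use $R_\eta\ge R$. Otherwise $\varepsilon=\eta$. Apply Lemma 5 with $u=\min\{1,\kappa\}^{2/(q+2)}$, and let $F^{\mathbf 0}$ and $F^{\mathbf 1}$ be the models whose bits are all zero and all one. Squared Hellinger distance is at most $\chi^2$ divergence. Summing over donors and pairs, and using Equation 13, gives

$$H^2(F^{\mathbf 0},F^{\mathbf 1})\le C\gamma u\delta^2\le C\gamma\eta^2\le\eta^2$$

for a small enough constant $\gamma$.

Now compare two arrays. The first is $F^{\mathbf 1}$. The second has the observed cells of $F^{\mathbf 1}$ and the counterfactual of $F^{\mathbf 0}$, and is therefore $\eta$-close to $F^{\mathbf 0}$. The two arrays have the same sampling law, and their counterfactuals differ by at least $cu$ in total variation. Every estimator has risk at least $cu/2$ under one of them. Averaging over $\Lambda$ proves the lower bound.

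The consistency criterion follows as in Theorem 3, since $\kappa\to0$ exactly when $K/K^*\to\infty$ and $\eta B^{r/q}\to0$. □
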